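# Two Views Per Confounder: Identifying Causal Effects From Partial Multi-Modal Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Deshpande et al. proved that a causal effect is identifiable in a multi-modal structural equation model if the equations are linear and three independent views each have full rank for the hidden confounders. In practice, a modality may reflect only some of the confounders. We show that no view needs to reflect all of them: it suffices that each confounder is seen by two views, and the analyst need not know which two. For stably invertible views, which include all full-rank views of discrete confounders, this identifies the entire interventional distribution under arbitrary nonlinear treatment and outcome mechanisms. No weaker coverage pattern suffices. For nonlinear decoders with unknown Gaussian noise, double coverage identifies the effect under a bridge condition. In linear models it yields a closed formula that strictly extends the three-view theorem. These results apply even when the views cannot be pooled into the two complete proxies required by proximal causal inference.

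## 1 Introduction

Proxy variables let an observational study correct for confounders that were never recorded. Consider a drug whose effect on recovery is confounded by frailty, inflammation and physical activity. A scan reflects frailty and inflammation, a blood panel reflects inflammation and activity, and a wearable sensor reflects activity and frailty. Each modality mixes its two confounders in an unknown and noisy way.

Deshpande et al. [1] model such data with deep multi-modal structural equations (DMSEs). Their identifiability theorem requires linear equations and three views of *all* the confounders. Proximal causal inference [2, 3] needs only two proxies and allows nonlinear equations, but each proxy must still be informative about all the confounders. Neither result covers our example. However the three modalities are divided into two groups, one group misses a confounder.

This paper shows that redundancy can be counted one confounder at a time. A confounder shared by two views gives rise to an operator that can be moved from one view to the other without changing any observed moment. Operators belonging to different pairs of views commute. We use this to build two commuting algebras, which take the place of the two missing complete proxies.

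**Contributions.**

1. We characterize the coverage patterns that identify causal effects from stably invertible views, with no linearity or genericity assumption (Theorem 1).
2. We extend sufficiency to ill-posed views, including nonlinear decoders with Gaussian noise (Theorem 2 and Corollary 3).
3. We give a closed formula for linear models that contains the theorem of [1] (Theorem 4).

## 2 Background

**Notation.** We observe views $x=(x_1,\dots,x_m)$, a treatment $t$ with finitely many values, and an outcome $y$. The confounders $z=(z_1,\dots,z_p)$ are hidden and may be arbitrarily dependent. All variables take values in standard Borel spaces.

**Multi-Modal Structural Equations.** A *model* is a distribution that factorizes along the DMSE graph,
$$P(dz)\,P(t\mid z)\,P(dy\mid z,t)\prod_{j=1}^m P(dx_j\mid z),$$
and satisfies overlap: $P(t=a\mid z)>0$ almost surely for every $a$. The intervention $\mathrm{do}(t=a)$ replaces $P(t\mid z)$ by a point mass.

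For a fixed level $a$ and a square-integrable function $\varphi(y)$, we write
$$\pi(z)=P(t=a\mid z),\qquad \mu(z)=\mathbb E[\varphi(y)\mid z,t=a].$$
Thus $\mathbb E[\varphi(y)\mid \mathrm{do}(t=a)]=\mathbb E[\mu(z)]$.

**The Three-View Theorem.** Theorem 2 of [1], which builds on Kuroki and Pearl [4], identifies $P(y\mid\mathrm{do}(t))$ when all equations are linear and three views have loading matrices of rank $p$. Theorem 1 of [1] recovers the individual treatment effect $\mathrm{ITE}(x,\mathcal M)$, which conditions on a subset $\mathcal M$ of the views. It assumes that the joint distribution, including $z$, has already been recovered.

## 3 Causal Effect Identification With Partial Proxies

### 3.1 Task Definition

A quantity is *identified* within a class of models if models in the class with the same law of $(x,t,y)$ assign it the same value. Competing models may differ in the number of confounders, their state spaces, and every mechanism.

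A *coverage pattern* is a list of sets $S_1,\dots,S_m\subseteq\{1,\dots,p\}$ such that $P(dx_j\mid z)$ depends only on $z_{S_j}$. It is a *double cover* if every $i$ lies in at least two of the sets.

View $j$ is *stably invertible* if there is a signed kernel $Q_j(ds\mid x_j)$, of uniformly bounded total variation, such that for all bounded measurable $b$,
$$\mathbb E\Big[\int b(s)\,Q_j(ds\mid x_j)\,\Big|\,z\Big]=b(z_{S_j}).\tag{1}$$
The kernel need not be known. There are two basic examples.

**Discrete Confounders.** Suppose that $z_{S_j}$ has finitely many values and that the corresponding conditional laws of $x_j$ are linearly independent. This is the usual rank condition, imposed only on the confounders that the view sees. There are bounded functions $q_s$ with $\mathbb E[q_s(x_j)\mid z]=\mathbf 1\{z_{S_j}=s\}$, and $Q_j=\sum_s q_s\delta_s$ satisfies (1).

**Corrupted Encodings.** Let $z$ be arbitrary, and let $x_j$ be an unknown injective Borel function of a corrupted copy $s'$ of $z_{S_j}$. The corruption kernel $C$ may be anything with $C(\{s\}\mid s)\ge1-\eta$ for some $\eta<1/2$. Then $\|I-C\|\le2\eta<1$, so $C^{-1}=\sum_{n\ge0}(I-C)^n$ is a bounded signed kernel. We can take $Q_j(\cdot\mid x_j)=C^{-1}(\cdot\mid s')$.

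### 3.2 Limits of Pooling

To apply a two-proxy theorem, one must divide the views into two groups that each see every confounder. Suppose each confounder is seen exactly twice, and draw it as an edge between its two views. A division exists only if the resulting graph is bipartite. Our opening example is a triangle.

No fixed amount of extra coverage removes this obstacle. Take $2k-1$ views and one confounder for every set of $k$ views. Any division has a group with at least $k$ views, so the other group misses a confounder.

## 4 Properties of Structural Equations With Partial Views

### 4.1 Recovering Causal Effects

**Theorem 1.**

**(a)** *Within the class of all models whose views are stably invertible and form a double cover, $P(x,y\mid\mathrm{do}(t=a))$ is identified for every $a$. In particular, so are $P(y\mid\mathrm{do}(t))$ and, when the means exist, the average treatment effect and every $\mathrm{ITE}(x,\mathcal M)$.*

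**(b)** *Fix a pattern that is not a double cover. Let $t,y$ be binary, let each $z_i$ have finitely many and at least two values, and let each $x_j$ have finitely many and at least as many values as $z_{S_j}$. For almost every choice of the probability tables, there is a second model with the same pattern, state spaces and observed law, but a different average treatment effect. Both models have stably invertible views.*

Part (a) holds at every model in the class and does not require knowledge of the pattern. We prove it in Section 5. Part (b) is proved in Appendix A.

### 4.2 Identifiability With Noisy Deep Decoders

A view of a continuous confounder through Gaussian noise is not stably invertible. Such views are handled by a more flexible condition.

For each $j$, fix a linear space $\mathcal F_j$ of features of $x_j$. It must contain the constants, and its elements must have finite moments of all orders. Put $K_jf=\mathbb E[f(x_j)\mid z]$.

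**Definition.** A model is *doubly resolved* if for each $i$ there are a set $\mathcal A_i$ of functions of $z_i$ and two views $\ell(i)<r(i)$ such that:

1. $\alpha\cdot K_j\mathcal F_j\subseteq K_j\mathcal F_j$ for all $\alpha\in\mathcal A_i$ and $j\in\{\ell(i),r(i)\}$;
2. the unital algebra $\mathcal A$ generated by $\mathcal A_1,\dots,\mathcal A_p$ is dense in $L^2(P_z)$.

Condition 1 says that if one of these views gives an unbiased estimate of a function of $z$, it also gives one of that function times $\alpha(z_i)$.

Let $\mathcal A^{(j)}$ be the unital algebra generated by the $\mathcal A_i$ with $\ell(i)=j$. Let $\mathcal H$ be the closed linear span in $L^2(P_x)$ of the products
$$\prod_j f_j(x_j),\qquad f_j\in\mathcal F_j,\quad K_jf_j\in\mathcal A^{(j)}.$$
A function $b(z)$ *has a bridge* if $b=\mathbb E[h(x)\mid z]$ for some $h\in\mathcal H$. This adapts the bridge functions of [2, 5]. By condition 1, every element of $\mathcal A$ has a bridge.

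**Theorem 2.** *Consider two doubly resolved models with the same observed law and the same feature spaces.*

**(a)** *If $\mu$ or $1/\pi$ has a bridge in the first model, the models agree on $\mathbb E[\varphi(y)\mid\mathrm{do}(t=a)]$.*

**(b)** *If $1/\pi\in\mathcal A$ in the first model, they agree on $\mathbb E[\varphi(y)\prod_jf_j(x_j)\mid\mathrm{do}(t=a)]$ for all $f_j\in\mathcal F_j$.*

No bridge is assumed for the second model. Appendix B derives the following application.

**Corollary 3.** *Consider the class of models in which $z\in\mathbb R^p$ has all exponential moments and*
$$x_j=\gamma_j\big(g_j(z)+\varepsilon_j\big).$$
*Here $g_j$ is any Borel map, $\gamma_j$ is any injective Borel map, and $\varepsilon_j\sim\mathcal N(0,\Sigma_j)$ is independent noise. All three are unknown. Require each $z_i$ to be a linear function of $g_j(z)$ for at least two $j$. Within this class:*

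1. *If the true treatment is binary and logistic in $z$, then $P(x,y\mid\mathrm{do}(t))$ is identified, whatever the outcome mechanism.*
2. *If $y\in L^2$ and the true $\mathbb E[y\mid z,t=a]$ is a polynomial in $z$ of any degree, then $\mathbb E[y\mid\mathrm{do}(t=a)]$ is identified, whatever the treatment mechanism.*

### 4.3 Identifiability in Linear Models

In the setting of [1], second moments suffice. Up to intercepts, let
$$x_j=A_jz+\varepsilon_j,\qquad t=c^\top z+\varepsilon_t,\qquad y=\tau t+b^\top z+\varepsilon_y .$$
The vector $z$ and the noise terms are square integrable and mutually uncorrelated, with arbitrary covariance inside each view. As in the proof in [1], $\mathrm{Cov}(z)$ is invertible and $\mathrm{Var}(\varepsilon_t)>0$. No other distributional assumption is needed here.

**Theorem 4.** *Suppose that every coordinate vector of $\mathbb R^p$ lies in the row spaces of at least two of the $A_j$. Let $D$ be the diagonal matrix that multiplies the coordinates of view $j$ by $j$. Put $H=(D\Sigma_{xx}-\Sigma_{xx}D)^+D$, where $\Sigma$ denotes covariance and $^+$ the pseudoinverse. Then*
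$$\tau=\frac{\Sigma_{ty}-\Sigma_{tx}H\Sigma_{xy}}{\Sigma_{tt}-\Sigma_{tx}H\Sigma_{xt}},$$
*and $P(y\mid\mathrm{do}(t=a))$ is the law of $y+\tau(a-t)$.*

The theorem of [1] is the case of three row spaces equal to $\mathbb R^p$. The formula uses neither $p$ nor the pattern. Appendix C contains the proof.

## 5 Identification Through Commuting Operators

### 5.1 Two Observable Algebras

For square-integrable $\psi(t,y)$, define the multilinear form
$$T_\psi(f_1,\dots,f_m)=\mathbb E\Big[\psi(t,y)\prod_jf_j(x_j)\Big].$$
Let $N_j$ consist of those $f_j\in\mathcal F_j$ for which this vanishes for all $\psi$ and all other arguments. Put $V_j=\mathcal F_j/N_j$, and let $V=V_1\otimes\dots\otimes V_m$ be the algebraic tensor product. Each $T_\psi$ is a linear functional on $V$.

For $j<k$, a *transfer pair* consists of linear maps $X$ on $V_j$ and $Y$ on $V_k$ such that, for all $\psi$ and all arguments,
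$$T_\psi(\dots,Xf_j,\dots,f_k,\dots)=T_\psi(\dots,f_j,\dots,Yf_k,\dots).\tag{2}$$
We regard $X$ and $Y$ as operators on $V$, each acting on its own factor. Let $\mathcal L$ be the unital algebra generated by the left members $X$ of all transfer pairs, over all $j<k$. Let $\mathcal R$ be generated in the same way by the right members $Y$. These objects depend only on the observed law and the feature spaces.

**Lemma 5.** *Every element of $\mathcal L$ commutes with every element of $\mathcal R$.*

**Proof:** Generators acting on different factors commute. Suppose that a left member $X$ and a right member $Y'$ both act on $V_j$. The partner $Y$ of $X$ acts on some $V_k$ with $k>j$. The partner $X'$ of $Y'$ acts on some $V_i$ with $i<j$. In particular $i\ne k$. Displaying only arguments $i,j,k$, four uses of (2) give
$$\begin{aligned}
T_\psi(f_i,XY'f_j,f_k)&=T_\psi(f_i,Y'f_j,Yf_k)=T_\psi(X'f_i,f_j,Yf_k)\\
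&=T_\psi(X'f_i,Xf_j,f_k)=T_\psi(f_i,Y'Xf_j,f_k).
\end{aligned}$$
By the definition of $N_j$, it follows that $XY'f_j=Y'Xf_j$ in $V_j$. ∎

The next lemma shows that each algebra can multiply by functions of *all* the confounders, although no single view need be able to.

**Lemma 6.** *In a doubly resolved model, $N_j=\ker K_j$. Hence $K(f_1\otimes\dots\otimes f_m)=\prod_jK_jf_j$ defines a linear map on $V$, and*
$$T_\psi(f)=\mathbb E\big[\mathbb E[\psi\mid z]\,Kf\big].\tag{3}$$
*For every $\alpha\in\mathcal A$ there are $L_\alpha\in\mathcal L$ and $R_\alpha\in\mathcal R$ with*
$$KL_\alpha f=KR_\alpha f=\alpha\,Kf\qquad\text{for all }f\in V.$$

**Proof:** For products of features, (3) follows from conditional independence given $z$. This gives $\ker K_j\subseteq N_j$.

For the converse, take a monomial in the elements of $\bigcup_i\mathcal A_i$. Assign each factor from $\mathcal A_i$ to a view in $\{\ell(i),r(i)\}$ other than $j$. Starting from constant features and applying condition 1 repeatedly, we can write the monomial as $\prod_{k\ne j}K_kf_k$. If $f_j\in N_j$, taking $\psi=1$ therefore shows that $K_jf_j$ is orthogonal to $\mathcal A$. Condition 2 gives $K_jf_j=0$.

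Thus $K_j$ identifies $V_j$ with $K_j\mathcal F_j$. For $\alpha\in\mathcal A_i$, multiplication by $\alpha$ defines a linear map on $V_{\ell(i)}$ and another on $V_{r(i)}$. By (3) they form a transfer pair, whose members we take as $L_\alpha$ and $R_\alpha$. Sums and products handle general $\alpha\in\mathcal A$. ∎

### 5.2 Comparing Two Models

Take two doubly resolved models with the same observed law and feature spaces, and mark the second with tildes. They share $V$, $T_\psi$, $\mathcal L$ and $\mathcal R$. Write $T_1$, $T_a$ and $T_{a\varphi}$ for the functionals with $\psi=1$, $\psi=\mathbf 1\{t=a\}$ and $\psi=\mathbf 1\{t=a\}\varphi(y)$, respectively.

We use left operators from the first model and right operators from the second. Let $L\in\mathcal L$ satisfy $KL=\alpha K$, and let $\beta\in\tilde{\mathcal A}$. Lemma 5 gives $T_a(L\tilde R_\beta f)=T_a(\tilde R_\beta Lf)$. Evaluate the left side in the first model and the right side in the second:
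$$\mathbb E\big[\pi\,\alpha\,K\tilde R_\beta f\big]=\tilde{\mathbb E}\big[\tilde\pi\,\beta\,\tilde KLf\big]\qquad\text{for all }f\in V.\tag{4}$$

**Proof of Theorem 2:** (a) Let $h=\prod_jf_j$ be one of the products spanning $\mathcal H$. Multiplication by $K_jf_j\in\mathcal A^{(j)}$ on $V_j$ belongs to $\mathcal L$. Let $L$ be the product of these operators. Then $KL=\mathbb E[h\mid z]\,K$, and $L\mathbf 1=f_1\otimes\dots\otimes f_m$ for the constant tensor $\mathbf 1$. With $g=\tilde R_\beta\mathbf 1$, equation (4) becomes
$$\mathbb E\big[\pi\,\mathbb E[h\mid z]\,Kg\big]=\tilde{\mathbb E}\big[\tilde\pi\,\beta\,\tilde{\mathbb E}[h\mid\tilde z]\big].\tag{5}$$
Both sides are linear and continuous in $h\in L^2(P_x)$, because $Kg$ and $\beta$ are square integrable. Hence (5) holds for all $h\in\mathcal H$. Note also that $\tilde Kg=\beta$.

Suppose $\mathbb E[h\mid z]=\mu$. The left side of (5) is then $T_{a\varphi}(g)=\tilde{\mathbb E}[\tilde\pi\tilde\mu\beta]$. So the square-integrable function $\tilde\pi\tilde\mu-\tilde\pi\,\tilde{\mathbb E}[h\mid\tilde z]$ is orthogonal to $\tilde{\mathcal A}$. Density and overlap give $\tilde\mu=\tilde{\mathbb E}[h\mid\tilde z]$. Both interventional means therefore equal $\mathbb E[h(x)]$.

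Suppose instead that $\mathbb E[h\mid z]=1/\pi$. The left side of (5) is then $T_1(g)=\tilde{\mathbb E}[\beta]$, so $\tilde{\mathbb E}[h\mid\tilde z]=1/\tilde\pi$. Both interventional means equal $\mathbb E[\mathbf 1\{t=a\}\varphi(y)h(x)]$.

(b) Apply (4) with $\alpha=1/\pi$ and $L=L_\alpha$. Its left side is $T_1(\tilde R_\beta f)=\tilde{\mathbb E}[\beta\tilde Kf]$, so $\tilde\pi\tilde KLf=\tilde Kf$. Consequently
$$\mathbb E[\mu Kf]=T_{a\varphi}(Lf)=\tilde{\mathbb E}[\tilde\mu\tilde Kf].$$
For $f=f_1\otimes\dots\otimes f_m$, the outer terms are the two interventional moments. ∎

**Proof of Theorem 1(a):** Let $\mathcal F_j$ and $\mathcal A_i$ consist of all bounded measurable functions of $x_j$ and $z_i$, respectively. Choose two views $\ell(i)<r(i)$ whose sets contain $i$. By (1), $K_j\mathcal F_j$ is the space of all bounded functions of $z_{S_j}$, so condition 1 holds. Condition 2 holds because $\mathcal A$ contains the indicators of rectangles. Every model in the class is therefore doubly resolved. Fix two such models with the same observed law.

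Take bounded $\varphi$ and $f=f_1\otimes\dots\otimes f_m$. Write $K_jf_j=k_j(z_{S_j})$ with $k_j$ bounded. Let $s=(s_1,\dots,s_m)$, where $s_j$ ranges over the state space of $z_{S_j}$. Let $\sigma(s)$ be the confounder vector whose $i$th coordinate is copied from $s_{\ell(i)}$. For any bounded measurable function $\alpha$ of $z$, define
$$h_\alpha(x)=\int\alpha(\sigma(s))\prod_j k_j(s_j)\,Q_j(ds_j\mid x_j).$$
We claim that, for all $\beta\in\tilde{\mathcal A}$,
$$\mathbb E[h_\alpha\mid z]=\alpha Kf,\qquad
\mathbb E\big[\pi\alpha K\tilde R_\beta f\big]=\tilde{\mathbb E}\big[\tilde\pi\beta\,\tilde{\mathbb E}[h_\alpha\mid\tilde z]\big].\tag{6}$$

If $\alpha=\prod_i\alpha_i(z_i)$, then $h_\alpha$ is a product of bounded features. By (1), its $j$th factor has conditional mean $k_j\prod_{i:\ell(i)=j}\alpha_i$. Thus $h_\alpha$ represents $(\prod_iL_{\alpha_i})f$ in $V$, and (6) follows from Lemma 6 and (4).

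Both identities in (6) are linear in $\alpha$. They are preserved under bounded pointwise limits, by dominated convergence and the uniform bound on the $Q_j$. The functional monotone class theorem proves the claim.

Now set $\alpha=\mu$. The left side of the second identity is
$$T_{a\varphi}(\tilde R_\beta f)=\tilde{\mathbb E}[\tilde\pi\tilde\mu\beta\tilde Kf].$$
Density and overlap give $\tilde{\mathbb E}[h_\mu\mid\tilde z]=\tilde\mu\tilde Kf$. Hence
$$\mathbb E[\mu Kf]=\mathbb E[h_\mu(x)]=\tilde{\mathbb E}[\tilde\mu\tilde Kf].$$
The two interventional laws agree on all bounded products $\varphi(y)\prod_jf_j(x_j)$, so they coincide. ∎

### 5.3 Computing Causal Effects

In the setting of Theorem 1(a) with all variables finite, the effect can be computed from the observed law by linear algebra. First solve the linear equations (2) and generate $\mathcal L$. Then find any $L\in\mathcal L$ satisfying the linear system
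$$T_a(Lf)=T_{a\varphi}(f)\qquad\text{for all }f\in V.$$
A solution exists, since $L_\mu$ is one. For every solution and every $\beta\in\mathcal A$,
$$\mathbb E[\pi\beta KLf]=T_a(R_\beta Lf)=T_a(LR_\beta f)=T_{a\varphi}(R_\beta f)=\mathbb E[\pi\beta\mu Kf].$$
It follows that $KLf=\mu Kf$, and so
$$\mathbb E[\varphi(y)f(x)\mid\mathrm{do}(t=a)]=T_1(Lf).$$
The procedure never reconstructs the confounders or the pattern.

## 6 Related Work

**Multiple Proxies.** Kuroki and Pearl [4] and Miao et al. [2] identify effects from two proxies. Deaner [3] treats linear models with many proxies, divided into two groups that each have full rank. The three-measurement results of Hu and Schennach [6] and Deaner [7] also require completeness for the whole latent variable. Section 3.2 gives patterns for which no grouping of the views supplies two complete proxies. Once (5) is available, our use of bridges follows [2, 5].

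For discrete confounders, another route is tensor decomposition [8, 9], recently developed for causal inference by Saha et al. [10]. Kruskal's condition [8] fails for the triangle with fully supported $z$. Any grouping of $x_1,x_2,x_3,(t,y)$ into three blocks leaves one view alone, and that view has Kruskal rank one. To our knowledge, Theorem 1(a) is new already for this case.

**Single Proxies.** One proxy can suffice given other information, such as a known error mechanism [11] or generic linear equations with independent non-Gaussian sources [12]. Theorem 1 assumes neither.

**Partial Views and Tensor Algebras.** Yao et al. [13] study views of subsets of latent variables, with the aim of recovering representations under invertible, noiseless mixing. Transfer pairs are known in the theory of multilinear maps as adjoints or nuclei [14], and the calculation in Lemma 5 is standard there. Splitting a site into commuting algebras, one for each neighbor, recalls an argument of Bravyi and Vyalyi [15]. Our step is to orient these operators in opposite directions in two competing causal models, which yields (4). The skew-symmetric matrix in Theorem 4 is related to Strassen's equations for tensor rank [16].

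## 7 Discussion

**Indirect Redundancy.** One might hope to replace double coverage by the requirement that the confounders seen by any $m-1$ views determine $z$. Appendix D shows that this is insufficient.

**Limitations.** For ill-posed views, Theorem 2 needs a bridge, and its multiplication condition is stronger than completeness. It therefore does not subsume [2] when two complete continuous proxies are available. We use only the basic DMSE graph, in which views do not directly affect $t$ or $y$. Our results concern identification, and we make no claim about finite-sample performance.

## 8 Conclusion

Three linear views of the entire confounder can be replaced by two views of each of its components. For stably invertible views, this coverage condition is exact, requires no linearity, and identifies individual as well as average effects. Overlapping modalities can therefore remove confounding even when they cannot be assembled into two complete proxies.

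## A Necessity of Double Coverage

**Proof of Theorem 1(b):** For almost every model, all tables are positive and all views have full rank. Suppose that $z_1$ is seen by at most one view, and call two of its values $1$ and $2$. Obtain $\tilde z$ from $z$ by changing $z_1=1$ to $2$ with probability $\delta$, using independent randomness. Give the second model the joint law of $(\tilde z,t,y)$.

If a view $j$ sees $z_1$, set
$$\tilde P(x_j\mid 1,s)=\frac{P(x_j\mid1,s)-\delta P(x_j\mid2,s)}{1-\delta},$$
where $s$ denotes its other confounders. Leave all remaining conditional laws of views unchanged. For small $\delta$, the new tables are positive and have full rank. Averaging $\prod_k\tilde P(x_k\mid\tilde z)$ over $\tilde z$ given $z$ returns $\prod_kP(x_k\mid z)$. The observed law is therefore unchanged.

Put
$$w(z)=\big(P(z),\;P(z,t=a),\;P(z,t=a,y=1)\big),\qquad F(w)=w_1w_3/w_2.$$
Then $\mathbb E[y\mid\mathrm{do}(t=a)]=\sum_zF(w(z))$. For each value $u$ of the other confounders, the construction moves $\delta w(1,u)$ from $(1,u)$ to $(2,u)$. With $\pi_a=P(t=a\mid z)$ and $\mu_a=\mathbb E[y\mid z,t=a]$, the derivative at $\delta=0$ is
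$$\sum_uP(1,u)\,\big(\mu_a(1,u)-\mu_a(2,u)\big)\left(\frac{\pi_a(1,u)}{\pi_a(2,u)}-1\right).$$
Since $\mu_0$ and $\mu_1$ vary independently, the difference between these expressions for $a=1$ and $a=0$ is a nonzero rational function of the tables. It is nonzero almost everywhere. Wherever it is nonzero, all sufficiently small $\delta>0$ change the average treatment effect. ∎

## B Nonlinear Decoders With Gaussian Noise

**Proof of Corollary 3:** Let $\mathcal F_j$ consist of all functions of $x_j$ with finite moments of all orders. This space depends only on the observed law. An injective Borel map has a Borel inverse on its image, so we may regard its elements as functions of $\xi_j=g_j(z)+\varepsilon_j$. Take $\mathcal A_i=\{e^{\lambda z_i}:\lambda\in\mathbb R\}$.

*Condition 1.* Suppose that $z_i=u^\top g_j(z)$, and put $v=\lambda u$. For $f\in\mathcal F_j$, define
$$f'(\xi)=e^{v^\top\xi-v^\top\Sigma_jv/2}f(\xi-\Sigma_jv).$$
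We use the Gaussian shift identity
$$\mathbb E\big[e^{v^\top\varepsilon_j-v^\top\Sigma_jv/2}F(\varepsilon_j)\big]=\mathbb E[F(\varepsilon_j+\Sigma_jv)].$$
Applied with $-v$, it gives
$$\mathbb E|f(\xi_j-\Sigma_jv)|^q=\mathbb E\big[e^{-v^\top\varepsilon_j-v^\top\Sigma_jv/2}|f(\xi_j)|^q\big],$$
which is finite by Cauchy–Schwarz. The factor $e^{v^\top\xi_j}=e^{\lambda z_i+v^\top\varepsilon_j}$ also has all moments, so $f'\in\mathcal F_j$. Applied with $v$, the identity gives $K_jf'=e^{\lambda z_i}K_jf$.

*Condition 2.* If $b\in L^2(P_z)$ is orthogonal to $\mathcal A$, the entire function $\zeta\mapsto\mathbb E[b(z)e^{\zeta^\top z}]$ vanishes on $\mathbb R^p$, and hence on $\mathbb C^p$. Uniqueness of Fourier transforms gives $b=0$.

Every model in the class is thus doubly resolved. For a logistic treatment, $1/\pi=1+e^{\pm(c_0+c^\top z)}\in\mathcal A$. Theorem 2(b) proves the first claim.

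For the second, write $z_i=u_i^\top g_{\ell(i)}(z)$ and put $w_i=u_i^\top\xi_{\ell(i)}$. Then $w$ equals $z$ plus independent Gaussian noise. Each $e^{\lambda^\top w}$ is one of the products spanning $\mathcal H$. By the density argument above, $\mathcal H$ contains every square-integrable function of $w$.

The map $h\mapsto\mathbb E[h(w)\mid z]$ preserves the top-degree part of a polynomial, so it maps the polynomials onto themselves. Every polynomial in $z$ therefore has a bridge, and Theorem 2(a) applies. ∎

## C The Linear Formula

**Proof of Theorem 4:** Stack the $A_j$ into $A$, and put $\Phi=\mathrm{Cov}(z)$ and $M=[DA,\;A]$. If $DAu+Av=0$, then $A_j(ju+v)=0$ for every $j$. For each coordinate $i$, this gives $ju_i+v_i=0$ for two different $j$, so $u_i=v_i=0$. Thus $M$ has full column rank.

The covariance of the view noise is block diagonal and commutes with $D$. Hence
$$D\Sigma_{xx}-\Sigma_{xx}D=MJM^\top,\qquad J=\begin{pmatrix}0&\Phi\\-\Phi&0\end{pmatrix}.$$
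Full column rank gives $M^\top(MJM^\top)^+M=J^{-1}$. The lower left block of this identity is $A^\top HA=\Phi^{-1}$.

Since $\Sigma_{xt}=A\Phi c$ and $\Sigma_{xy}=A\Phi(b+\tau c)$, we obtain
$$\Sigma_{tx}H\Sigma_{xt}=c^\top\Phi c,\qquad \Sigma_{tx}H\Sigma_{xy}=c^\top\Phi(b+\tau c).$$
The denominator in the theorem is therefore $\mathrm{Var}(\varepsilon_t)$, and the numerator is $\tau\,\mathrm{Var}(\varepsilon_t)$. Finally, setting $t=a$ in the outcome equation changes $y$ by $\tau(a-t)$. ∎

## D Indirect Redundancy Is Insufficient

The following example is adapted from the four-qubit error-detecting code [17]. Let $z$ range over the strings in $\{0,1\}^4$ of even weight $|z|$, and let view $j$ see only $z_j$. Any three coordinates determine $z$.

Put $\kappa=\sqrt2-1$, so that $1+\kappa^4=6\kappa^2$. Let $P_A$ give mass $\kappa^{|z|}/(6\kappa^2)$ to each of $0000$ and $1111$. Let $P_B$ be uniform on the six strings of weight two. The matrix
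$$G=\frac1{\sqrt2}\begin{pmatrix}1&\kappa^{-1}\\ \kappa&-1\end{pmatrix}$$
has column sums one and satisfies $G^2=I$. The $(s,z)$ entry of $G^{\otimes4}$ is $\frac14\kappa^{|s|-|z|}(-1)^{s\cdot z}$. Summing over $z$ gives
$$G^{\otimes4}P_A=\tfrac12(P_A+P_B),\qquad G^{\otimes4}P_B=\tfrac12(3P_A-P_B).$$

Define two laws of $(z,t,y)$ as mixtures of $P_A$ and $P_B$ with the following weights.

| $(t,y)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Model 1, $P_A$ | 5/29 | 5/29 | 5/29 | 5/29 |
| Model 1, $P_B$ | 1/29 | 2/29 | 2/29 | 4/29 |
| Model 2, $P_A$ | 8/58 | 11/58 | 11/58 | 17/58 |
| Model 2, $P_B$ | 4/58 | 3/58 | 3/58 | 1/58 |

In each column, the second law is $G^{\otimes4}$ applied to the first. In Model 1, generate each binary view with an invertible column-stochastic matrix $W$ whose entries are close to $1/2$. In Model 2, use $WG$, which is also positive, column-stochastic and invertible. Since $G^2=I$, the observed laws agree.

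The average treatment effect is $0$ in Model 1. In Model 2 it is
$$\frac{47}{58}\Big(\frac{17}{28}-\frac{11}{19}\Big)+\frac{11}{58}\Big(\frac14-\frac37\Big)=-\frac{85}{7714}\ne0 .$$
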